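# An Arithmetic Hardness Parameter for Fixed Budget Best Arm Identification with Combinatorial Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed budget best arm identification (BAI) among $K$ arms when the agent plays subsets and sees only their average reward. Parupudi and Ghatak gave an algorithm for this problem under a separability assumption, which forces all sub-optimality gaps to agree within a relative error of $2/K$, and asked for a lower bound. We determine the budget needed for constant error probability on every Gaussian instance, up to factors polylogarithmic in $K$ and the signal-to-noise ratio. It is $H_5+\sigma^2H_1$, where $H_1$ is the classical hardness and $H_5\in[1,K]$ measures how closely the sub-optimal means fit an arithmetic progression that avoids the best mean. The lower bound holds for all adaptive algorithms, even those that know the means up to permutation. The upper bound is attained by one algorithm that knows only the noise level $\sigma$. Consequently, the budget is not monotone in the gaps: enlarging half of them by a factor $1+O(K^{-1/2})$ can raise it from $O(\log^3K)$ to $\Theta(K/\log K)$.

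## I. Introduction

A multi-armed bandit has $K\ge2$ arms with means $\mu_1,\dots,\mu_K$. We assume that one arm $a^*$ has the largest mean. In the BAI problem, an agent samples the arms and then recommends an arm $\hat a$. The *fixed-confidence* variant prescribes the error probability and counts plays. The *fixed-budget* variant, studied here, prescribes the number $T$ of plays and evaluates $p(T)=\mathbb P(\hat a\ne a^*)$.

Under *combinatorial exploration* [1], the agent chooses a nonempty set $S_t\subseteq[K]$ at slot $t$, using its past observations. Each arm of $S_t$ draws a fresh independent reward, and the agent observes only their average. Unless stated otherwise, the rewards of arm $i$ are $\mathcal N(\mu_i,\sigma^2)$, with $\sigma>0$ known.

### A. Related Works

For single plays, Audibert *et al.* [2] and Karnin *et al.* [3] gave the Successive Rejects and Sequential Halving (SH) algorithms. Carpentier and Locatelli [4] showed that their logarithmic loss is unavoidable in the worst case. Simchowitz *et al.* [5] proved lower bounds at moderate confidence over the permutations of one instance. Yao *et al.* [6] recently characterized the order-oblivious fixed-confidence complexity. Our comparison with an instance that has two best arms follows this line of work.

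Parupudi and Ghatak [1] introduced the model above and the Rapid Exploration (RE) algorithm, which thresholds the averages of $\log_2K$ groups. When the sub-optimal means are equal and known, the problem is one of adaptive compressed sensing, for which Arias-Castro *et al.* [7] and Malloy and Nowak [8] gave lower and upper bounds. Adaptive sparse recovery [9] allows unequal means, but its guarantees depend only on their magnitudes.

The closest result is due to Braverman *et al.* [10]. In their ShortLinearCombination problem, the entries of a streamed vector of length $n$ come from a fixed set of integers, except possibly one entry with a special value. They prove that detecting this entry takes $\Omega(n/q^2)$ bits, where $q$ is the least $\ell_1$ norm of an integer combination of the ordinary values that equals the special one. Thus, arithmetic was already known to matter in such problems. Their bound is a worst case over multiplicities and concerns exact integers, whereas ours holds for each multiset of real means and each noise level. Pettie and Wang [11] use Fourier representations to construct sketches for related streaming problems.

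Our lower bound uses the Hellinger method of Bar-Yossef *et al.* [12]. Combining that method with an obstruction to embedding in Hilbert space is an idea of Andoni *et al.* [13], [14]. Our hardness parameter resembles the least common denominator of Rudelson and Vershynin [15]. The upper bound uses a second moment computation in the style of [16], and a counting lemma similar in spirit to Chang's lemma [17].

### B. Motivation and Contributions

Single plays need a budget of order $K$ however small the noise is. RE avoids this cost on separable instances. This leaves two questions: on which instances can the cost be avoided, and by how much? We answer both, up to logarithmic factors.

- **A Lower Bound for Every Instance:** Every algorithm needs $\Omega(H_5/L+\sigma^2H_1)$ plays to reach error $1/4$ on all permutations of a given instance, where $L$ is logarithmic (Theorem 2). The usual direct sum argument needs independent coordinates. We replace it with a telescoping argument that works for one fixed multiset.
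- **An Algorithm without Separability:** Periodic Halving (PH) matches this bound up to logarithmic factors, and its error decays exponentially beyond that budget (Theorem 1). It is not given the best mean or any gap.
- **Case Studies:** We evaluate $H_5$ on gap profiles of the kinds considered in [1]. We exhibit two instances whose hardness terms $H_1,\dots,H_4$ agree asymptotically, although one needs a polylogarithmic budget and the other a nearly linear one. We also show that some logarithmic loss is necessary in each direction.

## II. Preliminaries

Let $\Delta_i=\mu_{a^*}-\mu_i$. Unlike [1], we keep $\Delta_{a^*}=0$. The nonzero gaps are $\Delta_{\min}=\Delta_{[2]}\le\dots\le\Delta_{[K]}=\Delta_{\max}$. The known hardness terms are
$$H_1=\sum_{i\ne a^*}\frac1{\Delta_i^2},\quad H_2=\max_{i\ge2}\frac{i}{\Delta_{[i]}^2},\quad H_3=\frac K{\Delta_{\min}^2},\quad H_4=\frac1{(\Delta_{\min}+\Delta_{\max})^2},$$
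and $H_2\le2H_1$. Put
$$m=\lceil\log_2K\rceil,\qquad L=m+\log_2(1+\Delta_{\max}/\sigma).$$
The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

The *optimal budget* $T^*$ of an instance is the least $T$ for which some algorithm has $p(T)\le1/4$ on every permutation of the instance. This algorithm may be randomized and may be designed for the given multiset of means.

### A. The Arithmetic Hardness

Write $\|x\|$ for the distance from a real number $x$ to the nearest integer, and $\equiv$ for congruence modulo $1$. We define
$$H_5\triangleq\inf_{\theta\in\mathbb R,\ \varphi\notin\mathbb Z}\ \frac{K\sigma^2\theta^2+\sum_{i=1}^K\|\theta\Delta_i-\varphi\|^2}{\|\varphi\|^2}.\tag{1}$$
The frequency $\theta$ wraps the gaps around a circle, with the best arm at $0$. The ratio is small when the other arms gather near a different point $\varphi$. The term $K\sigma^2\theta^2$ penalizes frequencies that the noise washes out.

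**Lemma 1.** *We have $1\le H_5\le K$. There are $\theta,\varphi$ with $|\theta|\le1/\sigma$, $\|\varphi\|\ge1/4$ and*
$$K\sigma^2\theta^2+\sum_i\|\theta\Delta_i-\varphi\|^2\le H_5/4.\tag{2}$$

*Proof.* The best arm contributes $1$ to the ratio in (1), and $\theta=0$ gives the value $K$. For $n=\lfloor1/(2\|\varphi\|)\rfloor$ we have $\|n\varphi\|=n\|\varphi\|\ge1/4$, while $\|nx\|\le n\|x\|$ for all $x$. Hence replacing $(\theta,\varphi)$ with $(n\theta,n\varphi)$ does not increase the ratio. We may therefore restrict to $\|\varphi\|\ge1/4$, where the infimum is attained because the ratio tends to infinity with $|\theta|$. A minimizer satisfies (2) since $\|\varphi\|\le1/2$. Finally, (2) and $H_5\le K$ give $|\theta|\le1/\sigma$. ∎

### B. Relation to Separability

Assumption 1 of [1], which has a margin parameter $\eta$, implies $\Delta_{\min}\ge(1-2/K)\Delta_{\max}$. Taking $\theta=1/(2\Delta_{\max})$ and $\varphi=1/2$ then gives
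$$H_5\le2+4\sigma^2KH_4.$$
Separability thus certifies one particular frequency. Table I compares the budgets.

**Table I.** Budget for error $1/4$, omitting constants and powers of $L$.

| Result | Instances | Knowledge of the means | Budget |
|---|---|---|---|
| SH [3] | all | none | $K+\sigma^2H_1$ |
| RE [1] | separable | $\mu_{a^*},\Delta_{\min},\Delta_{\max}$ | $1+\sigma^2KH_4/\eta$ |
| PH (Theorem 1) | all | none | $H_5+\sigma^2H_1$ |
| Lower bound (Theorem 2) | all | the whole multiset | $H_5+\sigma^2H_1$ |

## III. The PH Algorithm

### A. Arm Grouping and Scoring

Suppose that the sub-optimal arms gather near one point of the circle at frequency $\theta$. Then the reward sums of groups of equal size also gather near one point, except for the group that contains the best arm. The agent does not know $\theta$, so it asks whether *some* frequency isolates a group. Given group sums $Y_1,\dots,Y_M$, the *score* of group $b$ is
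$$h_b=\min_{|\theta|\le1/\sigma,\ \|\varphi\|\ge1/8}\ \sum_{j\ne b}\|\theta(Y_b-Y_j)-\varphi\|^2.\tag{3}$$
Although each group chooses its own frequency, few groups can have a small score.

**Lemma 2.** *Let $Y_1,\dots,Y_M$ be any real numbers in an interval of length $\sigma D$, and let $h\ge1$. At most $Ch\log(2+D)$ indices satisfy $h_b\le h$.*

The proof is in Appendix A.

> **Algorithm 1: Screen$(M)$, for even $M\ge2$.**
>
> Start with all $K$ arms. While the number $n$ of surviving arms is at least $2M$:
>
> 1. Draw disjoint groups $G_1,\dots,G_M$ of $s=\lfloor n/M\rfloor$ survivors each, uniformly at random.
> 2. Play each group once, and let $Y_b$ be $s$ times the observed average.
> 3. Delete the arms of the $M/2$ groups with the largest scores (3). Ungrouped arms survive.
>
> Return the survivors.

Each round at least halves $n-M$, because $sM>n-M$. Hence Screen$(M)$ has at most $m$ rounds, uses at most $Mm$ plays, and returns fewer than $2M$ arms.

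### B. Recommendation of the Best Arm

PH tries all dyadic values of $M$ and passes the resulting candidates to SH [3]. Ties are broken arbitrarily.

> **Algorithm 2: Periodic Halving.**
>
> 1. For $j=1,\dots,m$, run Screen$(2^j)$ independently $q_j=\lfloor T/(2^{j+2}m^2)\rfloor$ times. Let $\mathcal C$ be the union of the returned sets.
> 2. While $|\mathcal C|>1$, play each arm of $\mathcal C$ alone $\lfloor T/(2m|\mathcal C|)\rfloor$ times, and keep the $\lceil|\mathcal C|/2\rceil$ arms with the largest averages in this round.
> 3. Recommend the remaining arm, or any arm if $\mathcal C$ is empty.

Step 1 uses at most $T/4$ plays and leaves $|\mathcal C|\le T/(2m)$. Step 2 therefore plays every candidate at least once per round. It has at most $m$ rounds and uses at most $T/2$ plays.

## IV. Probability of Error of PH

In this section, the centered rewards need only be independent and $\sigma$-sub-Gaussian.

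### A. Error in One Screening Round

Consider a round that starts with $n$ survivors, among them $a^*$. Take $\theta,\varphi$ from Lemma 1. For $i\ne a^*$, choose $\phi_i\in[-\frac12,\frac12]$ with $\phi_i\equiv\theta\Delta_i-\varphi$, and put $\phi_{a^*}=0$. Let $\bar\phi$ be the mean of $\phi_i$ over the survivors. Put $x_i=\phi_i-\bar\phi$ and $V=\sum x_i^2$, where the sum is over the survivors. By (2),
$$V+n\bar\phi^2+K\sigma^2\theta^2\le H_5/4.\tag{4}$$

Write $Y_b=s\mu_{a^*}-\sum_{i\in G_b}\Delta_i+\xi_b$ and $\zeta_b=\sum_{i\in G_b}x_i-\theta\xi_b$. If $a^*$ lies in a group $G_{b^*}$, then
$$\theta(Y_{b^*}-Y_j)\equiv(\varphi-\zeta_{b^*})+\zeta_j\qquad\text{for all }j\ne b^*.\tag{5}$$
We exclude three events.

First, given that $a^*$ is grouped, its $s-1$ companions are a uniform sample of the other survivors. The sum of $x_i$ over $G_{b^*}$ then has mean $-\bar\phi(1-\frac{s-1}{n-1})$ and variance at most $\frac{s-1}{n-1}V\le V/M$. By (4), the conditional second moment of $\zeta_{b^*}$ is at most $H_5/(4M)$. So $|\zeta_{b^*}|>1/8$ has probability at most $16H_5/M$.

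Second, write $\sum_b(\sum_{i\in G_b}x_i)^2=V+Q$, where $Q$ is the sum of $x_ix_j$ over ordered pairs of distinct arms that share a group. Put $V_4=\sum x_i^4\le V^2$. Expanding $Q^2$ and using $\sum x_i=0$ gives
$$\mathbb EQ^2=2p_2(V^2-V_4)+4p_3(2V_4-V^2)+p_4(3V^2-6V_4).$$
Here $p_2$ and $p_3$ are the probabilities that two or three given arms share a group, and $p_4$ is the probability that each of two disjoint pairs does. All three are at most $1/M$, so $\mathbb EQ^2\le9V^2/M$. Thus $Q>V$ has probability at most $9/M$.

Third, given the groups, the $\xi_b$ are independent, with $\mathbb E\xi_b^2\le s\sigma^2$ and $\mathbb E\xi_b^4\le16s^2\sigma^4$. Since $Ms\le K$, Chebyshev's inequality shows that $\sum_b\xi_b^2>2K\sigma^2$ has probability at most $16/M$.

Outside these events, whose total probability is at most $41H_5/M$, we have
$$\sum_b\zeta_b^2\le4V+4K\sigma^2\theta^2\le H_5.$$
Also, $(\theta,\varphi-\zeta_{b^*})$ is admissible in (3), so (5) gives $h_{b^*}\le H_5$. The sums $Y_b$ lie in an interval of length $K\Delta_{\max}+2\sigma\sqrt{2K}$. By Lemma 2, at most $CH_5L$ groups have score at most $H_5$.

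Choose a universal constant $C_1\ge\max\{2C,41e\}$. If $M\ge C_1H_5L$, then at least $M/2$ groups have a strictly larger score than $b^*$, and $a^*$ survives the round.

### B. Total Probability of Error

For $M\ge C_1H_5L$, a union bound over the rounds shows that Screen$(M)$ loses $a^*$ with probability at most $41mH_5/M\le1/e$. For $M\ge K$, it deletes nothing. Let $j$ be least with $2^j\ge\min\{C_1H_5L,K\}$. Then $1\le j\le m$ and $2^j\le2C_1H_5L$, and Step 1 misses $a^*$ with probability at most $e^{-q_j}$.

For Step 2, we follow [3]. In a round with $n$ arms, each is played $t\ge T/(4mn)$ times. If $a^*$ is dropped, at least $n/2$ other arms match or beat its average. At least $n/4$ of these have overall rank above $n/4$, and hence $\Delta_i^2\ge n/(4H_2)$. An arm with such a gap matches or beats $a^*$ with probability at most
$$e^{-t\Delta_i^2/(4\sigma^2)}\le e^{-T/(64\sigma^2H_2m)}.$$
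By Markov's inequality, the round drops $a^*$ with at most four times this probability. Summing over the rounds proves the following.

**Theorem 1.** *On every instance with independent $\sigma$-sub-Gaussian rewards,*
$$p^{\rm PH}(T)\le\exp\Big(1-\frac{cT}{H_5Lm^2}\Big)+4m\exp\Big(-\frac{T}{64\sigma^2H_2m}\Big).$$

## V. Lower Bound on the Probability of Error with Gaussian Rewards

Number the means so that $\Delta_1=0$. Draw a uniform permutation $\pi$ and give arm $i$ the gap $d_i=\Delta_{\pi(i)}$. Throughout this section, $a^*=\pi^{-1}(1)$ and $T\ge1$. We bound the error averaged over $\pi$, so we may assume that the algorithm is deterministic.

For $x\in\mathbb R^K$, write $x(S)=\sum_{i\in S}x_i$. Since the best mean is known, playing $S$ amounts to observing $d(S)+\mathcal N(0,|S|\sigma^2)$. We write $\mathbb P_x$ when the algorithm is run with the random vector $x$ in place of $d$. Let $e_i$ be the coordinate vectors, and put
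$$N_i=\sum_t\frac{\mathbb 1\{i\in S_t\}}{|S_t|},\qquad\text{so that}\quad\sum_iN_i=T.$$
For densities $p,q$ we use Pinsker's inequality and the standard bounds
$$\mathrm{TV}(p,q)^2\le\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p,q).\tag{6}$$

### A. Comparison with a Tie

Suppose that $I\ne a^*$ is a random arm, and that $\tilde d$ is a random vector for which $(\tilde d,a^*)$ and $(\tilde d,I)$ have the same law. Under $\mathbb P_{\tilde d}$, the disjoint events $\hat a=a^*$ and $\hat a=I$ are equally likely. Hence
$$\mathbb P_{\tilde d}(\hat a=a^*)\le1/2.\tag{7}$$

As a first use, draw $u\ne1$ with probability $1/(\Delta_u^2H_1)$, independently of $\pi$. Put $I=\pi^{-1}(u)$ and $\tilde d=d-d_Ie_I$. Exchanging the values of $\pi$ at $a^*$ and $I$ shows that (7) applies. The expected divergence from the observations under $d$ to those under $\tilde d$ is $\mathbb E[d_I^2N_I]/(2\sigma^2)\le T/(2\sigma^2H_1)$. Therefore
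$$\mathbb P_d(\hat a=a^*)\le\frac12+\sqrt{\frac{T}{4\sigma^2H_1}}.\tag{8}$$

This bound says nothing as $\sigma\to0$. We now construct a tie that is concealed by the unknown positions of the other arms, and prove
$$\mathbb P_d(\hat a=a^*)\le\frac12+C\sqrt{TL/H_5}.\tag{9}$$
Since $H_5\le K$, we may assume $K\ge12$.

### B. Splitting the Observations

For $x,y\in\mathbb R^K$, consider the experiment that generates
$$Y_t=x(S_t)+\xi_t,\qquad Y_t'=y(S_t)+\xi_t',$$
with independent $\mathcal N(0,|S_t|\sigma^2/2)$ noises, and shows the algorithm only $Y_t+Y'_t$. The algorithm then faces the gap vector $x+y$. Let $p_{x,y}$ be the density of $\omega=(Y_t,Y'_t)_{t\le T}\in\mathbb R^{2T}$. Each $S_t$ is a function of the earlier sums, so the density factors as
$$p_{x,y}(\omega)=\alpha_x(\omega)\beta_y(\omega),$$
where $\alpha_x$ and $\beta_y$ collect the Gaussian factors of the $Y_t$ and the $Y'_t$, respectively.

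For $z\in\mathbb R^K$ and a function $F$ on $\mathbb R^{2T}$, define
$$(U_zF)(\omega)=F\big((Y_t-z(S_t),\,Y'_t+z(S_t))_{t\le T}\big).$$
This change of variables fixes the sums $Y_t+Y'_t$, and hence the sets $S_t$. It translates the differences $Y_t-Y_t'$ by amounts that depend only on the sums. It therefore preserves Lebesgue measure, even for an adaptive algorithm. So $U_z$ is unitary on $L^2(\mathbb R^{2T})$, and
$$U_zU_{z'}=U_{z+z'},\qquad U_zp_{x,y}=p_{x+z,y-z}.$$

The next lemma is the Pythagorean property of [12] in this setting.

**Lemma 3.** *Let $x,y$ be independent, finitely supported random vectors, and let $z$ be fixed. Put $g=\sqrt{\mathbb Ep_{x,y}}$ and $\tilde g=\sqrt{\mathbb Ep_{x+z,y}}$. Then $\|g-\tilde g\|_2^2\le2\|g-U_zg\|_2^2$.*

*Proof.* Let $\alpha_0,\alpha_1,\beta_0,\beta_1$ be the square roots of $\mathbb E\alpha_x,\mathbb E\alpha_{x+z},\mathbb E\beta_y,\mathbb E\beta_{y-z}$. By independence, each $\alpha_i\beta_j$ is a unit vector, and $g=\alpha_0\beta_0$, $\tilde g=\alpha_1\beta_0$, $U_zg=\alpha_1\beta_1$. Thus
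$$2\langle g,U_zg\rangle\le\int\alpha_0\alpha_1(\beta_0^2+\beta_1^2)\le\langle g,\tilde g\rangle+1,$$
which rearranges to the claim. ∎

### C. Hiding Two Arms

Let $d^B$ agree with $d$ on a set $B$ and vanish elsewhere. For disjoint $A,B\subseteq[K]\setminus\{a^*\}$, let $q_{A,B}$ be the average of $p_{d-d^B,d^B}$ over all rearrangements of $\pi$ within $A$ and within $B$. It is determined by
$$\mathcal D(A,B)=\big(A,\ B,\ \text{the sets }\pi(A)\text{ and }\pi(B),\ \text{the values of $\pi$ outside }A\cup B\big).$$
For uniformly random such $A,B$ of sizes $n_1,n_2$, define
$$\Phi(n_1,n_2)=\mathbb E\,\mathrm{KL}(p_{d-d^B,d^B},\,q_{A,B}).$$
This is the conditional mutual information between $\pi$ and $\omega$ given $\mathcal D(A,B)$.

Given the past, each of $Y_t,Y'_t$ is a signal in $[0,|S_t|\Delta_{\max}]$ plus independent Gaussian noise of variance $|S_t|\sigma^2/2$. The chain rule and the Gaussian channel capacity bound give
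$$0\le\Phi\le T\ln(1+K\Delta_{\max}^2/\sigma^2)\le2TL.$$

Let $n=\lfloor(K-1)/6\rfloor\ge K/12$, and consider
$$\iota=[\Phi(n_1+2,n_2)-\Phi(n_1,n_2)]+[\Phi(n_1,n_2+2)-\Phi(n_1,n_2)].$$
Average it over even $n_1\in[2n,4n-2]$ and even $n_2\in[0,2n-2]$. Both brackets telescope, so the average is at most $4TL/n$. We can therefore fix $n_1,n_2$ with
$$\iota\le48TL/K,\qquad n_1+2\ge K/3.\tag{10}$$

Draw disjoint $A,B,\{I\},\{J\}$ uniformly from $[K]\setminus\{a^*\}$, with $|A|=n_1$ and $|B|=n_2$. Put $A^+=A\cup\{I,J\}$, $B^+=B\cup\{I,J\}$, and
$$g=\sqrt{q_{A,B}},\quad f=\sqrt{q_{A^+,B}},\quad f'=\sqrt{q_{A,B^+}},\quad z=d^{\{I,J\}},\quad w=e_I-e_J.$$

For a random density $p$ with mean $q$, and any fixed density $r$, one has $\mathbb E\,\mathrm{KL}(p,r)=\mathbb E\,\mathrm{KL}(p,q)+\mathrm{KL}(q,r)$. Apply this to rearrangements within $A$ and $B$, which leave $f,f',z$ unchanged. Since $p_{d-d^{B^+},d^{B^+}}=U_{-z}p_{d-d^B,d^B}$ and $U_{-z}$ preserves divergences, we get
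$$\mathbb E\,\mathrm{KL}(g^2,f^2)=\Phi(n_1+2,n_2)-\Phi(n_1,n_2),$$
$$\mathbb E\,\mathrm{KL}(U_{-z}g^2,f'^2)=\Phi(n_1,n_2+2)-\Phi(n_1,n_2).$$
By (6) and the triangle inequality,
$$\mathbb E\|g-f\|_2^2\le\iota,\qquad\mathbb E\|U_{-z}f-f'\|_2^2\le2\iota.\tag{11}$$

Now exchange $\pi(I)$ and $\pi(J)$. This preserves the law of $(\pi,A,B,I,J)$, fixes $f$ and $f'$, and turns $z$ into $z-(d_I-d_J)w$. The second bound in (11) thus holds for both vectors. Writing $\psi(r)=\|f-U_{rw}f\|_2^2$, we conclude by the triangle inequality that
$$\mathbb E\,\psi(d_I-d_J)\le8\iota.\tag{12}$$

### D. From Differences of Gaps to Gaps

Inequality (12) concerns a shift by the difference of two gaps. To create a tie, we need a shift by a whole gap. The parameter $H_5$ controls this passage.

The function $\psi$ is determined by $\mathcal G=(\mathcal D(A^+,B),I,J)$, which takes finitely many values. Given $\mathcal G$, the pair $(\pi(I),\pi(J))$ is a uniform ordered pair of distinct elements of $W=\pi(A^+)$.

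By (6), the joint convexity of divergence, and the chain rule for the Gaussian observations,
$$\psi(r)\le\frac{2r^2}{\sigma^2}\,\mathbb E\Big[\sum_t\frac{w(S_t)^2}{|S_t|}\,\Big|\,\mathcal G\Big]\le\frac{2r^2}{\sigma^2}\,\mathbb E[N_I+N_J\mid\mathcal G].\tag{13}$$
Given $\pi$, the played sets are independent of $(I,J)$. Hence $\mathbb E[N_I+N_J]\le2T/(K-1)$.

Bochner's theorem states that a positive definite function on $\mathbb R$, continuous at $0$ and equal to $1$ there, is the Fourier transform of a probability measure. The real function $r\mapsto\langle f,U_{rw}f\rangle=1-\psi(r)/2$ is positive definite because the $U_{rw}$ form a unitary group. It is continuous at $0$ by (13). So there is a probability measure $\nu$, determined by $\mathcal G$, with
$$\psi(r)=4\int\sin^2(\pi\theta r)\,d\nu(\theta),$$
where $\pi$ inside the sine is the usual constant. In particular,
$$16\int\|\theta r\|^2d\nu\le\psi(r)\le40\int\|\theta r\|^2d\nu.\tag{14}$$
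Dividing (13) by $r^2$, letting $r\to0$ and applying Fatou's lemma gives
$$\mathbb E\int K\sigma^2\theta^2\,d\nu\le T.\tag{15}$$

We also need to know that the random set $W$ represents all the arms, at all frequencies simultaneously.

**Lemma 4.** *Let $W$ be a uniform subset of $\{2,\dots,K\}$ of a fixed size at least $K/3$. There is a function $Z(W)\ge0$ with $\mathbb EZ\le CL$ such that, for all $u\in[K]$ and $\theta\in\mathbb R$,*
$$H_5\|\theta\Delta_u\|^2\le K\sigma^2\theta^2+6\sum_{v\in W}\|\theta(\Delta_v-\Delta_u)\|^2+Z(W).$$

The proof is in Appendix B. Apply the lemma with $u=\pi(I)$, integrate against $\nu$, and take expectations. Given $\mathcal G$ and $\pi(I)$, the measure $\nu$ is fixed and $\pi(J)$ is uniform on $W\setminus\{\pi(I)\}$. Using (15), then (14) and (12), we obtain
$$H_5\,\mathbb E\int\|\theta d_I\|^2d\nu\le T+6K\,\mathbb E\int\|\theta(d_I-d_J)\|^2d\nu+CL\le T+3K\iota+CL.$$
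By (10) and (14), it follows that
$$\mathbb E\,\psi(d_I)\le CTL/H_5.\tag{16}$$

### E. The Concealed Tie

Let $\tilde d=d-d_Iw$. Arms $a^*$ and $I$ now have gap $0$, and arm $J$ has gap $d_I+d_J$. Exchange the values of $\pi$ at $a^*$ and $I$, and let the former $a^*$ be the new $I$. This involution preserves the law of $(\pi,I,J)$, fixes $\tilde d$, and interchanges $a^*$ and $I$. So (7) applies.

Condition on $(\mathcal D(A,B),I,J)$. This fixes $a^*$ and $d_Iw$, and makes $d-d^B$ and $d^B$ independent. The split experiment for $d$ has conditional density $g^2$. Adding $-d_Iw$ to its first component gives a split experiment for $\tilde d$, with conditional density $\tilde g^2$. Lemma 3 yields
$$\|g-\tilde g\|_2\le\sqrt2\,\|g-U_{-d_Iw}g\|_2\le\sqrt2\,\Big(2\|g-f\|_2+\sqrt{\psi(d_I)}\Big).$$
By (10), (11), (16) and $H_5\le K$, the right side has expectation at most $C\sqrt{TL/H_5}$. Since $\hat a$ is a function of $\omega$, inequalities (6) and (7) give (9). Together with (8), this proves the following.

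**Theorem 2.** *For every Gaussian instance and every algorithm with budget $T$, even one that knows the multiset of means, the error probability averaged over all permutations of the arms is at least*
$$\frac12-C\sqrt{\frac{T}{H_5/L+\sigma^2H_1}}.$$

Theorems 1 and 2 give the characterization.

**Corollary 1.** *Every Gaussian instance satisfies*
$$c\Big(\frac{H_5}{L}+\sigma^2H_1\Big)\le T^*\le C\big(H_5Lm^2+\sigma^2H_1\,m\log(2m)\big).$$
*PH attains the upper bound without knowing any mean. If $\Delta_{\max}/\sigma\le K^{O(1)}$, the two sides differ by a factor $O(\log^4K)$.*

**Remark 1.** With single plays, even a noiseless agent succeeds with probability at most $(T+1)/K$. By (8) and the guarantee of SH, the single-play budget is $K+\sigma^2H_1$ up to logarithms. To this accuracy, the whole effect of combinatorial exploration is to replace $K$ by $H_5$.

**Remark 2.** Theorem 2 also holds when the agent chooses any unit vector $v_t$ and observes the rewards weighted by $v_t$. Replace $x(S_t)$ with $\langle v_t,x\rangle$, the noise variance $|S_t|\sigma^2$ with $\sigma^2$, and $N_i$ with $\sum_tv_{t,i}^2$. Each signal ranges over an interval of length at most $\sqrt K\Delta_{\max}$, and $\langle v_t,w\rangle^2\le2(v_{t,I}^2+v_{t,J}^2)$. Only the constants in the proof change.

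## VI. Case Studies

### A. A Common Gap and a Few Competitors

Suppose that all but $r$ of the sub-optimal arms have gap $\Delta$. Taking $\theta=1/(2\Delta)$ and $\varphi=1/2$ gives
$$H_5\le1+r+K\sigma^2/\Delta^2.\tag{17}$$
The profile of [1] with one real competitor has $r=1$. It violates separability whenever the competitor's gap is below $(1-2/K)\Delta$. PH nevertheless solves it with $1+\sigma^2H_1$ plays, up to logarithms.

### B. Equally Spaced Gaps

The next formula covers two groups of competitors ($n=2$) and arithmetic gaps ($n=K-1$).

**Proposition 1.** *Let $n\ge2$ divide $K-1$, and let $\Delta,\delta>0$. Suppose that each of the gaps $\Delta,\Delta+\delta,\dots,\Delta+(n-1)\delta$ occurs $(K-1)/n$ times. Then $H_5\asymp1+K\rho$, where*
$$\rho=\min\Big\{1,\ \frac{\sigma^2+n^2\delta^2}{\Delta^2},\ \frac{\sigma^2}{\delta^2\|\Delta/\delta\|^2}\Big\}$$
*and a fraction with zero denominator is infinite.*

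The proof is in Appendix C. The second term compares the spread of the gaps with their size. For it to be small, the relative spread need only be small, and a relative spread of $O(K^{-1/2})$ adds only a constant to $H_5$. The third term depends on the distance from the best mean to the extended progression of the other means. It can be small however widely those means are spread.

**Corollary 2.** *Let $K$ be odd and large, and let $\sigma=1/K$. Give half of the sub-optimal arms gap $1$ and the other half gap $\gamma$. Then*

| $\gamma$ | $H_5$ | $T^*$ |
|---|---|---|
| $2-K^{-1/2}$ | $\Theta(1)$ | $O(\log^3K)$ |
| $2$ | $\Theta(K)$ | $\Theta(K/\log K)$ |
| $3$ | $\Theta(1)$ | at most $\lceil\log_2K\rceil$ |

*Proof.* Proposition 1 gives the values of $H_5$. Corollary 1 then gives the first row and the lower bound in the second.

In the last two rows, $d(S)$ is an integer and the noise has variance at most $1/K$. Rounding recovers $d(S)$ except with probability at most $2e^{-K/8}$ per play.

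For $\gamma=3$, the integer $d(S)-|S|$ is odd exactly when $a^*\in S$. The $m$ groups of [1], defined by the binary digits of the arm indices, therefore identify $a^*$.

For $\gamma=2$, we use the coin-weighing argument of Erdős and Rényi [18]. By Erdős's inequality [19], if $z$ has $s\ge1$ nonzero entries, a uniform random set $S$ has $z(S)=0$ with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le\min\{1/2,s^{-1/2}\}$. Separate the cases $s\le\sqrt K$ and $s>\sqrt K$. The probability that some nonzero $z\in\{-2,\dots,2\}^K$ sums to zero on each of $T$ random sets is then at most
$$(5K)^{\sqrt K}2^{-T}+5^KK^{-T/4}.$$
This is below $1$ for $T=\lceil CK/\log K\rceil$. Some family of that many sets thus determines all of $d$. ∎

In the first two rows, each of $H_1,\dots,H_4$ agrees within a factor $1+o(1)$. The instance with the larger gaps is the harder one.

### C. Necessity of Logarithmic Factors

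The second row of Corollary 2 has $T^*\asymp H_5/L$, so the lower bound is tight there. The following examples show three further limitations.

**Proposition 2.** *Let $K$ be large.*

1. *If all nonzero gaps equal $1$ and $\sigma=1/K$, then $H_5+\sigma^2H_1\le2$, but $T^*\ge\log_2(3K/4)$.*
2. *If the nonzero gaps are $1,2,4,\dots,2^{K-2}$ and $\sigma=1/K$, then $H_5\asymp K$, but $T^*\le m$.*
3. *There is a $\sigma>0$ for which any single algorithm with error at most $1/4$ on all instances with $H_5+\sigma^2H_1\le2$ needs $T\ge cK/\log K$.*

The proof is in Appendix D. By part 1, the upper bound needs a logarithmic factor. By parts 2 and 3, $L$ cannot be replaced with a power of $\log K$ in Theorem 2 or Theorem 1, respectively.

## VII. Conclusions and Future Work

Up to logarithmic factors, the budget of BAI with averaged Gaussian feedback is $H_5+\sigma^2H_1$ on every instance, and one algorithm attains it without knowing the means. Separability is one of many ways for $H_5$ to be small. What governs the gain from grouping is whether some frequency separates the best mean from the others.

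Three questions remain. The bounds of Corollary 1 differ by up to a factor of order $L^2m^2$. Theorem 2 locates the budget at which the error starts to fall, but does not give the optimal rate of decay beyond it. Finally, the lower bound is for Gaussian rewards. For general bounded rewards, an arm may be recognizable from the shape of its distribution, so a hardness parameter would have to involve more than the gaps.

## Appendix A: Proof of Lemma 2

After scaling and translating, $\sigma=1$ and all $Y_b\in[0,D]$. Suppose that $n$ indices have $h_b\le h$, and put $k=\lfloor n/(2048h)\rfloor$. It suffices to show $k\le C\log(2+D)$, so assume $k\ge2$.

For each such index $b$, take a minimizer $(\theta_b,\varphi_b)$ in (3). Put $F_b(y)=\theta_b(Y_b-y)-\varphi_b$, and choose $R_{bj}\in[-\frac12,\frac12]$ with $R_{bj}\equiv F_b(Y_j)$. Then $|R_{bb}|\ge1/8$ and $\sum_{j\ne b}R_{bj}^2\le h$. By averaging over the $k$-subsets of these indices, one such subset $E$ satisfies
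$$\sum_{b,j\in E,\ b\ne j}R_{bj}^2\le nh\,\frac{k^2}{n^2}\le\frac k{2048}.$$

For $\epsilon\in\{0,1\}^E$, the affine function $F_\epsilon=\sum_b\epsilon_bF_b$ has slope in $[-k,k]$. Round its slope to the nearest multiple of $1/(32(1+D))$, and its intercept modulo $1$ to the nearest multiple of $1/32$. The result $\bar F_\epsilon$ is one of at most $Ck(1+D)$ functions, and $\|\bar F_\epsilon(y)-F_\epsilon(y)\|\le1/32$ on $[0,D]$.

We decode $\epsilon$ from $\bar F_\epsilon$. For $j\in E$, with sums over $b\in E\setminus\{j\}$, put
$$\kappa_j=\tfrac12\sum_bR_{bj},\qquad\tau_j=\sum_b(\epsilon_b-\tfrac12)R_{bj}.$$
Then $F_\epsilon(Y_j)-\kappa_j\equiv\epsilon_jR_{jj}+\tau_j$. Set $\hat\epsilon_j=1$ exactly when $\|\bar F_\epsilon(Y_j)-\kappa_j\|\ge1/16$. This gives $\hat\epsilon_j=\epsilon_j$ whenever $|\tau_j|<1/32$.

For uniform $\epsilon$, Chebyshev's inequality bounds the expected number of wrong bits by $256\sum_{b\ne j}R_{bj}^2\le k/8$. So at least half of all $\epsilon$ lie within Hamming distance $k/4$ of their decoded word. There are at most $Ck(1+D)$ decoded words, and a ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the cube. Hence $1/2\le Ck(1+D)e^{-k/8}$, which gives $k\le C\log(2+D)$. ∎

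## Appendix B: Proof of Lemma 4

For $|\theta|>1/\sigma$, the inequality holds because $H_5\le K$. For $|\theta|\le1/\sigma$, put $t_v=\|\theta(\Delta_v-\Delta_u)\|^2\in[0,1/4]$. Taking $\varphi=\theta\Delta_u$ in (1) gives
$$H_5\|\theta\Delta_u\|^2\le K\sigma^2\theta^2+\tfrac14+\sum_{v\ge2}t_v.$$
This is also true when $\theta\Delta_u$ is an integer. Define $F(u,\theta)=\sum_{v\ge2}t_v-6\sum_{v\in W}t_v$, and let $Z=\frac14+\max F$, where the maximum is over $u$ and $|\theta|\le1/\sigma$. Then $Z\ge0$, since $F(u,0)=0$, and the stated inequality holds.

It remains to bound $\mathbb EZ$. Hoeffding [20, Theorem 4] showed that the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Since $e^{-t}\le1-t/2$ on $[0,1]$,
$$\mathbb E\exp\Big(-\sum_{v\in W}t_v\Big)\le\Big(1-\frac{\sum_{v\ge2}t_v}{2(K-1)}\Big)^{|W|}\le\exp\Big(-\frac16\sum_{v\ge2}t_v\Big).$$
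Thus $\mathbb Ee^{F(u,\theta)/6}\le1$ for each $(u,\theta)$. The function $F$ is $5K\Delta_{\max}$-Lipschitz in $\theta$. Its maximum is therefore within $1$ of its maximum over a fixed set of $N\le CK(1+K\Delta_{\max}/\sigma)$ pairs $(u,\theta)$. Jensen's inequality gives $\mathbb EZ\le\frac54+6\ln N\le CL$. ∎

## Appendix C: Proof of Proposition 1

Scaling the gaps and $\sigma$ together, we may assume $\delta=1$. The three upper bounds follow from $H_5\le K$, from the choice $\varphi=\theta\Delta$ with small $\theta>0$, and from the choice $(\theta,\varphi)=(1,\Delta)$.

For the lower bound, take $(\theta,\varphi)$ from Lemma 1. Write $\theta=q+x$ with $q\in\mathbb Z$ and $|x|\le1/2$. Put $y=\theta\Delta-\varphi$, and define $\lambda\ge0$ by
$$\lambda^2=\frac1n\sum_{j=0}^{n-1}\|y+jx\|^2.$$
By (2), $K\sigma^2\theta^2+(K-1)\lambda^2\le H_5/4$. As $H_5\ge1$, it suffices to prove $\sigma^2\theta^2+\lambda^2\ge c\rho$. Since $\rho\le1$, we may assume $\lambda<1/104$.

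Let $l=\lfloor\min\{n/2,1/(2|x|)\}\rfloor\ge1$. Then $\|lx\|=l|x|\ge\frac14\min\{n|x|,1\}$. Summing
$$\|lx\|^2\le2\|y+jx\|^2+2\|y+(j+l)x\|^2$$
over $0\le j<n-l$ gives $\|lx\|^2\le8\lambda^2$. It follows that $n|x|\le12\lambda$, and so $\|y\|\le\lambda+n|x|<1/8$. Since $\|\varphi\|\ge1/4$,
$$|q|\,\|\Delta\|+|x|\Delta\ge\|\theta\Delta\|\ge1/8.$$

If $|x|\Delta\ge1/16$, then $|\theta|\ge|x|$ gives $\sigma^2\theta^2+\lambda^2\ge x^2(\sigma^2+n^2/144)\ge c(\sigma^2+n^2)/\Delta^2$. Otherwise $|q|\,\|\Delta\|\ge1/16$, and $|\theta|\ge|q|/2$ gives $\sigma^2\theta^2\ge c\sigma^2/\|\Delta\|^2$. ∎

## Appendix D: Proof of Proposition 2

*Part 1.* The hardness bound follows from (17). A noiseless agent can simulate a noisy one, and each noiseless play has at most two possible answers. The average success probability is therefore at most $2^T/K$.

*Part 2.* For any gap $\Delta$ we have $\varphi=(2\theta\Delta-\varphi)-2(\theta\Delta-\varphi)$, so
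$$\|\varphi\|^2\le5\big(\|2\theta\Delta-\varphi\|^2+\|\theta\Delta-\varphi\|^2\big).$$
Summing over disjoint pairs of gaps $(\Delta,2\Delta)$ gives $H_5\ge\frac15\lfloor(K-1)/2\rfloor$. On the other hand, rounding recovers $d(S)$ as in Corollary 2. The number of ones in its binary expansion is the number of sub-optimal arms in $S$. Each play thus reveals whether $a^*\in S$, and $m$ plays suffice.

*Part 3.* Draw $k$ uniformly from $[K]$ and put $\mu=e_k+\varepsilon X$, where $X$ is a standard Gaussian vector and $\varepsilon=1/(8\sqrt{\ln K})$. With probability at least $1-2/K$, all $|\varepsilon X_i|\le1/4$, and then $k$ is the best arm.

The nonzero gaps are almost surely linearly independent over $\mathbb Q$. By Kronecker's theorem, the points $(\theta\Delta_i)_{i\ne a^*}$, for $\theta\in\mathbb R$, are then dense modulo $1$. Hence $H_5+\sigma^2H_1\to1$ almost surely as $\sigma\to0$. Fix $\sigma$ so that, with probability at least $0.9$, arm $k$ is best and $H_5+\sigma^2H_1\le2$.

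We now argue as in [7]. Let $T\le K$, give the algorithm noiseless answers, and orthonormalize its queries into $v_1,\dots,v_T$, replacing any redundant query with a new direction. Given the past, the $t$-th answer is $\mathcal N(v_{t,k},\varepsilon^2)$. Under the reference model $\mu=\varepsilon X$, it is $\mathcal N(0,\varepsilon^2)$. The divergence from the reference law, averaged over $k$, is $T/(2K\varepsilon^2)$. By Pinsker's inequality,
$$\mathbb P(\hat a=k)\le\frac1K+\sqrt{\frac{T}{4K\varepsilon^2}}.$$
The assumed guarantee makes the left side at least $0.9\cdot\frac34$. Therefore $T\ge cK/\log K$. ∎
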